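# The Width Cost of Removing RMSNorm from a Shallow Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer network can absorb an inserted RMSNorm at the price of one extra neuron. The converse question has been left open: how wide must an ordinary network be to approximate a normalized one uniformly? We answer it for ReLU networks of width $N$ at fixed accuracy. The answer depends on where the normalization is placed and on the constant $\varepsilon$ added to its denominator. If it precedes the activation, width $\mathcal O(N^2\log^2(N/\varepsilon))$ suffices and width $\Omega(\log(1/\varepsilon))$ is necessary. If it follows the activation, the required width is

$$\big(\log(1/\varepsilon)\big)^{\Theta(\sqrt N)}\qquad\text{for all }0<\varepsilon\le N^{-4}.$$

For $\varepsilon=0$, no finite width suffices in either case. The lower bounds place no restriction on the weights of the approximating network. When $\log(1/\varepsilon)$ is at most polynomial in $N$, the displayed lower bound holds even if every neuron chooses its own activation function.

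## 1 Introduction

Layer normalization (Ba et al., 2016) and its uncentered form RMSNorm (Zhang & Sennrich, 2019) were introduced to stabilize training, and they are now standard in language and vision models. Unlike an activation function, they couple all neurons of a layer through a common denominator. Recent architectures replace them by coordinatewise maps (Zhu et al., 2025), which raises the question of how much expressive power the coupling provides.

Several works have studied normalization as a source of nonlinearity. First, Ni et al. (2024) showed that deep networks whose only nonlinearity is normalization can classify any finite sample. Next, Ni et al. (2025) proved that shallow networks with many parallel normalization groups are universal. Most recently, Ni et al. (2026) considered one-hidden-layer networks with RMSNorm immediately before or after the activation. They proved that such a network of width $N+1$ reproduces any ordinary network of width $N$ to arbitrary accuracy, and that the extra neuron is necessary for ReLU. They left open the width overhead in the other direction, which measures what normalization adds.

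The closest lower bounds come from the study of depth separation. One hidden layer needs exponential width for oscillating radial or inner-product functions (Eldan & Shamir, 2016; Daniely, 2017), and for ball indicators at inverse-polynomial accuracy (Safran & Shamir, 2017). At constant accuracy, however, Lipschitz radial functions need only polynomial width (Safran et al., 2019). Safran et al. (2025) obtained a separation for a Lipschitz target at constant accuracy, assuming exponentially bounded weights. These results concern other targets, and they do not determine the cost of a normalization layer or its dependence on $\varepsilon$.

**Problem setting.** Let $\sigma(t)=\max\{t,0\}$ act coordinatewise, and for $v\in\mathbb R^N$ let

$$\mathrm{RMS}_\varepsilon(v):=\frac{v}{\sqrt{N^{-1}\|v\|^2+\varepsilon}}.$$

On an input set $\mathcal X\subset\mathbb R^d$ of any dimension, we consider the width-$N$ networks

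$$f_{\rm pre}(x)=a^\top\sigma\big(\gamma\odot \mathrm{RMS}_\varepsilon(Wx+b)+\beta\big),\qquad f_{\rm post}(x)=a^\top \mathrm{RMS}_\varepsilon\big(\sigma(Wx+b)\big).$$

In $f_{\rm post}$, a gain would be absorbed into $a$ and a shift would only add a constant. A *plain network* of width $M$ is a function $c_0+\sum_{j=1}^M c_j\sigma(w_j^\top x+b_j)$ with arbitrary real weights.

**Standing assumptions.** We fix the scale of the normalized network as follows.

*(A.1) Pre-activations:* $N^{-1}\|Wx+b\|^2\le1$ on $\mathcal X$. A bound $B^2$ in place of $1$ amounts to replacing $\varepsilon$ by $\varepsilon/B^2$.

*(A.2) Output weights:* $\|a\|\le N^{-1/2}$.

*(A.3) Gains and shifts:* $|\gamma_i|,|\beta_i|\le1$. Together with (A.2), this bounds all outputs by $2$ in absolute value.

Fix an accuracy $\delta\in(0,1/10]$. Let $M_{\rm pre}(N,\varepsilon)$ be the least $M$ such that every such $f_{\rm pre}$ is within $\delta$ of a plain network of width $M$, uniformly on $\mathcal X$. Define $M_{\rm post}(N,\varepsilon)$ likewise. For $\varepsilon=0$, we only admit networks whose denominator does not vanish on $\mathcal X$.

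Put $z=(Wx+b)/\sqrt N$. Plain networks in $z$ are plain networks in $x$, and $z$ may fill the unit ball $\mathbb B\subset\mathbb R^N$. For $\varepsilon>0$, the problem is therefore equivalent to approximating on $\mathbb B$ the functions

$$\sum_{i=1}^N a_i\,\sigma\Big(\frac{\gamma_i\sqrt N z_i}{\sqrt{\|z\|^2+\varepsilon}}+\beta_i\Big),\qquad \|a\|\le N^{-1/2},\tag{1}$$

and, after rescaling $a$,

$$\frac{a^\top\sigma(z)}{\sqrt{\|\sigma(z)\|^2+\varepsilon}},\qquad \|a\|\le1.\tag{2}$$

**Technical challenges.** Normalization is nearly scale invariant until the norm drops to $\sqrt\varepsilon$, so an approximation must be accurate on about $\log(1/\varepsilon)$ scales at once. In (2), each coordinate can lie on a different scale, and enumerating the combinations costs $(\log(1/\varepsilon))^N$. We reduce the exponent to $\sqrt N$ by writing (2), up to a small error, as a sum of functions of $\mathcal O(\sqrt N)$ coordinates, where this number does not depend on $\varepsilon$. For the lower bounds, correlation estimates for single neurons do not suffice, since neurons with huge weights can cancel. We use two quantities that do not depend on the size of the weights: matrix rank and polynomial degree.

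**Main contributions.** Table 1 summarizes the results.

**1. Normalization before the activation.** It can be removed at a cost polynomial in $N$ and $\log(1/\varepsilon)$, and a dependence on $\log(1/\varepsilon)$ is unavoidable.

**2. Normalization after the activation.** For $\varepsilon\le N^{-4}$, we determine $\log M_{\rm post}$ up to a constant factor, jointly in $N$ and $\varepsilon$. For larger $\varepsilon$, up to a small absolute constant, we determine it up to a logarithmic factor.

*Table 1: Lower and upper bounds on the required width, for large $N$ and small $\varepsilon$.*

| Range of $\varepsilon$ | Before the activation | After the activation |
|---|---|---|
| $\varepsilon\ge N^{-1}$ | $c\log\frac1\varepsilon$ to $CN^2\log^2N$ | $2^{c/\sqrt\varepsilon}$ to $N^{C/\sqrt\varepsilon}$ |
| $N^{-4}<\varepsilon<N^{-1}$ | $c\log N$ to $CN^2\log^2N$ | $2^{c\sqrt N}$ to $(\log N)^{C\sqrt N}$ |
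| $0<\varepsilon\le N^{-4}$ | $c\log\frac1\varepsilon$ to $CN^2\log^2\frac1\varepsilon$ | $(\log\frac1\varepsilon)^{\Theta(\sqrt N)}$ |
| $\varepsilon=0$ | $\infty$ | $\infty$ |

**Outline.** Sections 2 and 3 treat the two placements. Section 4 discusses consequences for network design, and Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. The constants $c,N_0>0$ are absolute, while $C$ may depend on $\delta$ only. Their values can change from line to line.

## 2 Normalization Before the Activation

We begin with the placement that is cheap to remove.

**Theorem 1.** *For all $N\ge2$ and $0<\varepsilon\le1/2$,*

$$c\log(1/\varepsilon)\le M_{\rm pre}(N,\varepsilon)\le CN^2\log^2(N/\varepsilon).$$

The proof is in Appendix A. We make two comments.

**(i) Dependence on the width.** The denominator in (1) is the square root of a quadratic function of $z$. It can be resolved by Gaussian functions, whose Fourier transforms have total mass one in every dimension. This is why the cost is polynomial.

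**(ii) Dependence on $\varepsilon$.** The Lipschitz constant of (1) can be $\varepsilon^{-1/2}$, but the cost only reflects the number of scales between $\sqrt\varepsilon$ and $1$.

## 3 Normalization After the Activation

When the activation comes first, the denominator is small on an entire orthant. The network can then test whether any of its neurons is active. We first bound the cost from above.

**Theorem 2.** *For all $N\ge2$ and $0<\varepsilon\le1/2$,*

$$M_{\rm post}(N,\varepsilon)\le\big(\log(N/\varepsilon)\big)^{C\sqrt N}.$$

*If $\varepsilon\ge1/N$, then also $M_{\rm post}(N,\varepsilon)\le N^{C/\sqrt\varepsilon}$.*

The proof is in Appendix B.1. For the lower bounds, a single output coordinate of the layer is enough:

$$F_\varepsilon(z):=\frac{\sigma(z_N)}{\sqrt{\|\sigma(z)\|^2+\varepsilon}}.$$

**Theorem 3.** *Let $\varepsilon>0$ and $\min\{N,1/\varepsilon\}\ge N_0$. Suppose that $g(z)=\sum_{j=1}^Mh_j(w_j^\top z)$ satisfies $|g-F_\varepsilon|\le1/10$ on $\mathbb B$, where the $h_j$ are arbitrary locally bounded Borel functions. Then:*

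*(a) $M\ge2^{c\sqrt{\min\{N,1/\varepsilon\}}}$;*

*(b) if $\varepsilon\le N^{-4}$, then $M\ge\min\{N,\log(1/\varepsilon)\}^{c\sqrt N}$.*

The proof is in Appendix B.2. For ReLU approximants, a different argument removes the minimum in (b) and yields our main result.

**Theorem 4.** *For all $N\ge N_0$ and $0<\varepsilon\le N^{-4}$,*

$$\big(\log(1/\varepsilon)\big)^{c\sqrt N}\le M_{\rm post}(N,\varepsilon)\le\big(\log(1/\varepsilon)\big)^{C\sqrt N}.$$

*Moreover, $M_{\rm pre}(N,0)=M_{\rm post}(N,0)=\infty$.*

The proof is in Appendix B.3. The exponent and the base have separate origins.

**(i) The exponent.** It is the least degree of a polynomial approximating the OR of $N$ bits. Some neurons of the plain network must combine about $\sqrt N$ coordinates, and Theorem 2 shows that no more are needed.

**(ii) The base.** A neuron can combine several coordinates nonlinearly only when their weighted contributions have comparable sizes. Each additional coordinate therefore costs a power of the number of scales.

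## 4 Practical Implications

**1. Coordinatewise replacements.** If the normalization in $f_{\rm post}$ is replaced by any coordinatewise map, the result is a function $g$ of the form in Theorem 3. Hence, for $\varepsilon\le1/N$, no such replacement preserves the function class at polynomial width.

**2. Placement and depth.** One extra hidden layer removes this obstruction. For $u=\sigma(Wx+b)$ we have $a^\top\mathrm{RMS}_\varepsilon(u)=a^\top\sigma(\mathrm{RMS}_\varepsilon(u))$. Theorem 1 then approximates $f_{\rm post}$ with two plain hidden layers of widths $N$ and $CN^2\log^2(N/\varepsilon)$.

**3. The stabilizing constant.** The constant $\varepsilon$ is often dropped in theoretical work. For bounded pre-activations, it decides whether a normalized layer can be replaced at any finite cost.

## 5 Conclusion

We have bounded the width that a plain one-hidden-layer network needs to approximate a normalized one. The cost is polynomial when RMSNorm precedes the ReLU. When RMSNorm follows the ReLU and $\varepsilon\le N^{-4}$, the cost is $(\log(1/\varepsilon))^{\Theta(\sqrt N)}$.

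The analysis has limitations. It concerns worst-case inputs at fixed accuracy under (A.1)–(A.3), and we have not optimized the constants. Theorem 1 does not identify the exact polynomial, and Table 1 leaves logarithmic gaps in the exponent for $\varepsilon>N^{-4}$. We do not treat centered normalization or deeper networks.

---

# Supplementary Material

Appendix A proves Theorem 1, and Appendix B proves Theorems 2–4. They use three lemmas and three published facts, which are collected in Appendix C.

For a function $H$ on $\mathbb R^{N+1}$, let $\|H\|_A$ be the total variation of the complex measure $\mu$ with $H(y)=\int e^{i\omega^\top y}\,d\mu(\omega)$. We use the following standard properties of this norm.

- It is submultiplicative and does not increase under linear substitutions.
- It equals $1$ for $e^{-y^\top\Sigma y}$ with $\Sigma$ positive semidefinite.
- It is finite for smooth compactly supported functions.
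- In one variable, it is bounded by a constant times the Sobolev $H^1$ norm.

We write $y=(y_1,\dots,y_N,y_0)$. By Lemma 1, an upper bound on the width follows once we find $H$ of small norm such that $H(\lambda z,\lambda)$ is within $\delta/2$ of the target for all $z\in\mathbb B$ and $\lambda\in[1,2]$.

## A Proof of Results for Normalization Before the Activation

### A.1 Upper bound in Theorem 1

**Step 1: Averaging over scales.** Let $K(\xi)=c_m\big(e^{-\xi^2}(1-e^{-\xi^2})\big)^m$, where $c_m$ makes $K(\xi)/\xi$ a probability density on $(0,\infty)$. Let $\xi$ have this density, and put $\bar\xi=\mathbb E\xi$.

The function $K$ has its unique maximum at $\sqrt{\log2}$. By Laplace's method, as $m\to\infty$ we have $\bar\xi\to\sqrt{\log 2}$ and $\mathbb E|\log(\xi/\sqrt{\log2})|\to0$. Fix $m=m(\delta)$ such that $\mathbb E|\log(\xi/\bar\xi)|\le\delta/4$.

For $|\beta|\le1$, the function $\phi(t)=\sigma(t+\beta)-\sigma(t)$ satisfies $|t\phi'(t)|\le1$ almost everywhere. Hence $|\phi(st)-\phi(t)|\le|\log s|$ for $s>0$. Since $\mathbb E\sigma(t\xi/\bar\xi)=\sigma(t)$, we obtain

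$$\big|\mathbb E\,\sigma(t\xi/\bar\xi+\beta)-\sigma(t+\beta)\big|\le\delta/4\qquad\text{for all }t\in\mathbb R.\tag{3}$$

**Step 2: Truncation.** Put $\rho(y)^2=\sum_{i=1}^Ny_i^2+\varepsilon y_0^2$. For $L\ge1$, define

$$H(y)=\sum_{i=1}^Na_i\int_{1/(3L)}^{L/\sqrt\varepsilon}\sigma\big(\gamma_i\sqrt N\,ry_i/\bar\xi+\beta_i\big)\,K(r\rho(y))\,\frac{dr}r.$$

At $y=(\lambda z,\lambda)$ we have $\sqrt\varepsilon\le\rho(y)\le3$. Substitute $\xi=r\rho(y)$. The $i$-th integral becomes the expectation in (3) with

$$t=\frac{\gamma_i\sqrt Nz_i}{\sqrt{\|z\|^2+\varepsilon}},$$

restricted to an interval of $\xi$ that contains $[1/L,L]$. Since $|t|\le\sqrt N$, the omitted part is at most

$$\frac{\sqrt N}{L}\,\mathbb E\big[(1+\xi/\bar\xi)(\xi+1/\xi)\big].$$

This is at most $\delta/4$ for $L=C\sqrt N$. As $\sum_i|a_i|\le1$, the value $H(\lambda z,\lambda)$ is within $\delta/2$ of (1).

**Step 3: The Fourier norm.** The integrand is the product of

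$$\sigma\big(\gamma_i\sqrt N\,ry_i/\bar\xi+\beta_i\big)e^{-r^2y_i^2}\qquad\text{and}\qquad c_m\,e^{-r^2(m\rho^2-y_i^2)}\big(1-e^{-r^2\rho^2}\big)^m.$$

The first factor is a function of $ry_i$ with $H^1$ norm at most $C\sqrt N$. The second has $A$-norm at most $c_m2^m$. Integrating over $r$ gives $\|H\|_A\le C\sqrt N\log(N/\varepsilon)$, and Lemma 1 completes the proof. ∎

### A.2 Lower bound in Theorem 1

Take the target $\sigma(z_1)/\sqrt{\|z\|^2+\varepsilon}$, which has the form (1). Let $g$ be a plain network of width $M$ within $1/10$ of it. No constant achieves this accuracy, so $M\ge1$ and we may assume that $\varepsilon$ is small.

In the plane of the first two coordinates, choose unit vectors $e,e'$ whose angles are uniform on $[0,0.01]$ and $[\pi/2-0.01,\pi/2]$, respectively. Put

$$E(t)=g(te)+g(-te)-g(te')-g(-te').$$

For $100\sqrt\varepsilon\le t\le1$, the same expression for the target lies in $[0.98,1]$, so $E(t)\in[0.58,1.4]$. Thus $E(3t)\ne3E(t)$ for all $t\in[100\sqrt\varepsilon,1/3]$. Choose $t$ independently in this interval with $\log t$ uniform, and let $\ell=\log(1/(300\sqrt\varepsilon))$.

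We have the identity $\sigma(p+b)+\sigma(-p+b)=b+\max\{|p|,|b|\}$. Hence a neuron $(w,b)$ contributes zero to $E(3t)-3E(t)$ unless

$$t\min\{|w^\top e|,|w^\top e'|\}<|b|<3t\max\{|w^\top e|,|w^\top e'|\}.$$

This event is empty if $w$ is orthogonal to the plane. Otherwise its probability is at most

$$\frac1\ell\Big(\log3+\mathbb E\big|\log|w^\top e|-\log|w^\top e'|\big|\Big).$$

The expectation is bounded by an absolute constant, because $\log|\cos|$ is integrable. In every outcome, the event must occur for at least one neuron. A union bound gives $M\ge c\ell$. ∎

## B Proof of Results for Normalization After the Activation

### B.1 Proof of Theorem 2

Write $\Phi(u)=a^\top u/\sqrt{\|u\|^2+\varepsilon}$ for $u\in[0,1]^N$, so that the target is $\Phi(\sigma(z))$. We say that a function on $[0,1]^N$ has *order $k$ and weight $U$* if it is a finite sum of functions, each depending on at most $k$ coordinates, whose sup norms add up to at most $U$.

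**Step 1: An approximation of order $C\sqrt N$.** We locate the largest coordinate by a polynomial whose errors are summable over the ranks of the coordinates. This is a polynomial counterpart of quantum minimum finding (Dürr & Høyer, 1996).

Let $n=N+1$ and $\eta=\delta/20$, and let $Q(t)=t\,p(t^2)$ be the polynomial of Lemma 2. Let $\ell$ be the least odd integer with $\ell\ge\sqrt n$, and let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$. Define the polynomial $q$ by

$$q(t^2)=\big(1-Q(t)^2\big)\Big(\frac{\mathcal T_\ell(t)}{\ell t}\Big)^4.$$

On $[-1,1]$ we have $|\mathcal T_\ell(t)|\le\min\{1,\ell|t|\}$, and $|\mathcal T_\ell'(0)|=\ell$. Therefore $|q|\le1$ on $[0,1]$, and

$$q(0)=1,\qquad\sum_{m=1}^N|q(m/n)|\le2\eta\sum_{m\ge1}m^{-2}\le4\eta.\tag{4}$$

Put $v=(v_0,\dots,v_N)=(\sqrt\varepsilon,u)$ and $a_0=0$. For $i,j\in\{0,\dots,N\}$, set $t_{ij}=1$ if $v_i\ge v_j$, and $t_{ij}=v_i/v_j$ otherwise. Define

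$$R_j=\#\{i:\ v_i>v_j,\text{ or }v_i=v_j\text{ and }i<j\},\qquad S_j=\sum_it_{ij}^2\in[1,n],$$

$$Y_j=\frac{\sum_ia_it_{ij}}{\sqrt n}\,p(S_j/n)=\frac{\sum_ia_it_{ij}}{\sqrt{S_j}}\,Q\big(\sqrt{S_j/n}\big),\qquad P(u)=\sum_{j=0}^Nq(R_j/n)\,Y_j.$$

By the Cauchy–Schwarz inequality, $|Y_j|\le1$. The ranks $R_j$ form a permutation of $0,\dots,N$. For the index $j$ of rank $0$, we have $t_{ij}=v_i/v_j$ for all $i$, so $|Y_j-\Phi(u)|\le\eta$. Together with (4), this gives

$$|P-\Phi|\le5\eta=\delta/4.$$

Each of $R_j/n$, $S_j/n$ and $\sum_ia_it_{ij}/\sqrt n$ has order $2$ and weight $1$. Under multiplication, orders add and weights multiply. The polynomials $Q(t)$ and $q(t^2)$ have degree at most $C\sqrt N$ and are bounded by $1$ on $[-1,1]$. By the coefficient bound in Lemma 2, $P$ has order $k\le C\sqrt N$ and weight $U\le2^{C\sqrt N}$.

**Step 2: Rounding to a geometric grid.** Let $h=\delta/24$. Let $m_*$ be the least integer with $e^{-hm_*}\le h\sqrt{\varepsilon/N}$, so that $m_*\le C\log(N/\varepsilon)$. Fix a smooth function $\theta\ge0$ supported in $(-1,1)$ with $\sum_{m\in\mathbb Z}\theta(s+m)=1$.

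For $0\le m\le m_*$, put $\varphi_m(t)=\theta(h^{-1}\log t+m)$ if $t>0$, and $\varphi_m(t)=0$ otherwise. Put $\varphi_\infty=1-\sum_{m=0}^{m_*}\varphi_m$. This function is nonnegative and vanishes on $[e^{-hm_*},1]$.

Given $z\in\mathbb B$, choose $\tilde u_1,\dots,\tilde u_N$ independently. Take $\tilde u_i=e^{-hm}$ with probability $\varphi_m(z_i)$, and $\tilde u_i=0$ with probability $\varphi_\infty(z_i)$. With $u=\sigma(z)$, every outcome satisfies $|\tilde u_i-u_i|\le2hu_i+h\sqrt{\varepsilon/N}$. Hence $\|\tilde u-u\|\le3h\|v\|$.

Apply the inequality $\big\|\tilde v/\|\tilde v\|-v/\|v\|\big\|\le2\|\tilde v-v\|/\|v\|$ with $\tilde v=(\sqrt\varepsilon,\tilde u)$. It gives $|\Phi(\tilde u)-\Phi(u)|\le6h=\delta/4$, and so

$$|\mathbb EP(\tilde u)-\Phi(\sigma(z))|\le\delta/2.\tag{5}$$

**Step 3: The Fourier norm.** Consider a summand $\pi$ of $P$ that depends on a set $I$ of at most $k$ coordinates. Its expectation is

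$$\sum_{(m_i)_{i\in I}}\pi\big((e^{-hm_i})_{i\in I}\big)\prod_{i\in I}\varphi_{m_i}(z_i),\qquad m_i\in\{0,\dots,m_*,\infty\}.\tag{6}$$

Fix a smooth function $\chi$ supported in $(1/2,3)$ and equal to $1$ on $[1,2]$. For finite $m$, replace $\varphi_m(z_i)$ in (6) by $\chi(y_0)\varphi_m(y_i/y_0)$. Replace $\varphi_\infty(z_i)$ by one minus the sum of these functions. Summing over $\pi$ defines a function $H$ with $H(\lambda z,\lambda)=\mathbb EP(\tilde u)$ for $\lambda\in[1,2]$.

The functions $\chi(y_0)\varphi_m(y_i/y_0)$ are obtained from one smooth compactly supported function of two variables by dilating $y_i$. Their $A$-norms are therefore bounded by a single constant $C$. It follows that

$$\|H\|_A\le U\big(C\log(N/\varepsilon)\big)^k.\tag{7}$$

Since $\log(N/\varepsilon)\ge\log4>1$, the right side is at most $(\log(N/\varepsilon))^{C\sqrt N}$. Lemma 1 and (5) prove the first bound.

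**Step 4: The case $\varepsilon\ge1/N$.** Apply Lemma 2 with $n=\lceil5/\varepsilon\rceil$, and use instead

$$P(u)=5^{-1/2}\,(a^\top u)\,p\big((\|u\|^2+\varepsilon)/5\big).$$

This function is within $\eta$ of $\Phi$ when $\|u\|\le2$, which covers every outcome $\tilde u$. It has order $k\le C/\sqrt\varepsilon$ and weight at most $N^{C/\sqrt\varepsilon}$. Thus (5) and (7) still hold, and Lemma 1 gives the second bound. ∎

### B.2 Proof of Theorem 3

We start with two observations. First, an approximation for $(N,\varepsilon)$ yields one of the same width for any $N'\le N$ and $\varepsilon'\ge\varepsilon$. To see this, set the unused coordinates to zero and use $F_{\varepsilon'}(z)=F_\varepsilon(\sqrt{\varepsilon/\varepsilon'}\,z)$.

Second, on the slice $z_N=3\sqrt\varepsilon$ we have

$$\begin{aligned}|F_\varepsilon(z)-1|&\le0.06&&\text{if }z_i\le0\text{ for all }i<N,\\ |F_\varepsilon(z)|&\le0.06&&\text{if }z_i\ge100\sqrt\varepsilon\text{ for some }i<N.\end{aligned}\tag{8}$$

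The function $F_\varepsilon$ is $\varepsilon^{-1/2}$-Lipschitz. Lemma 3 with $k=\lceil1250N/\varepsilon\rceil$ gives polynomials $p_j$ of degree at most $k$ such that

$$G(z)=\sum_{j=1}^Mp_j(w_j^\top z)\qquad\text{satisfies}\qquad|G-F_\varepsilon|\le0.14\ \text{ on }\mathbb B.$$

By the binomial theorem, the kernel $(z,z')\mapsto G(z+z')$ has rank at most $M(k+1)$.

**Proof of (a).** Apply the first observation with $N'=\lfloor\min\{N,1/\varepsilon\}/40000\rfloor$. It then suffices to prove $M\ge2^{c\sqrt N}$ when $\varepsilon=1/(40000N)$. In this case $k=\mathcal O(N^2)$.

For $x,y\in\{0,1\}^{N-1}$, put $z_i=(x_i+y_i-1)/(2\sqrt N)$ for $i<N$, and $z_N=3\sqrt\varepsilon$. By (8), the matrix of values $G(z)$ is entrywise within $1/5$ of the disjointness matrix. Fact 2 gives $M(k+1)\ge2^{c\sqrt N}$, which proves (a).

**Proof of (b).** We compose a dual polynomial with a one-dimensional distribution, following the scheme of Sherstov (2011) and Shi & Zhu (2009). The distribution is spread evenly over scales, as in lower bounds for the greater-than function (Viola, 2015).

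**Step 1: A test measure.** Set

$$n=\lfloor(N-1)/2\rfloor,\qquad\Lambda=100n,\qquad\alpha=\frac1{2\sqrt n\,(2\Lambda+1)},\qquad T=\tfrac1{10}\log(1/\varepsilon).$$

For $t\in[-2\Lambda,2\Lambda]^n$, let $z(t)$ have the $2n$ coordinates $\alpha(t_i-1)$ and $\alpha(-t_i-1)$. Let its last coordinate be $3\sqrt\varepsilon$, and let any remaining coordinate be zero. Then $\|z(t)\|^2\le1/2+9\varepsilon\le1$. Write $\widetilde G(t)=G(z(t))$, so that $|\widetilde G|\le1.14$.

Since $N\le\varepsilon^{-1/4}$ and $N$ is large, we have $\alpha e^{-T}\ge\varepsilon^{19/40}/402\ge100\sqrt\varepsilon$.

Let $\log\tau$ be uniform on $[-T,0]$. For $s\in\{\pm1\}$, let $\mu_s$ be the law of $\pm(1+s\tau)$ with an independent uniform sign. Then $\mu_{-1}$ is supported in $\{|t|\le1\}$, and $\mu_{+1}$ is supported in $\{1+e^{-T}\le|t|\le2\}$.

Let $\mathrm{NOR}$, $D$ and $\psi$ be as in Fact 1. By (8), for $s\in\{\pm1\}^n$ we have $|\widetilde G-\mathrm{NOR}(s)|\le1/5$ on the support of $\bigotimes_i\mu_{s_i}$. Define

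$$\Psi=\sum_s\psi(s)\bigotimes_{i=1}^n\mu_{s_i},\qquad J(t)=\prod_{i=1}^n\Big(1-\frac{|t_i|}{2\Lambda}\Big).$$

On the supports of these product measures, $0.99\le J\le1$. Therefore

$$\int\widetilde GJ\,d\Psi\ge\frac13-\frac15-0.0114\ge\frac1{10}.\tag{9}$$

**Step 2: The Fourier transform of $\Psi$.** For $\omega\in\mathbb R$, put $X(\omega)=\mathbb E\cos\omega\tau$ and $Y(\omega)=\mathbb E\sin\omega\tau$. Then

$$\widehat\mu_s(\omega)=X(\omega)\cos\omega-s\,Y(\omega)\sin\omega.$$

The sine integral is $1$-Lipschitz and takes values in $[0,2]$ on the positive axis. Hence

$$|Y(\omega)|=\frac1T\Big|\int_{|\omega|e^{-T}}^{|\omega|}\frac{\sin v}v\,dv\Big|\le\frac{2\min\{1,|\omega|\}}T.$$

By Jensen's inequality,

$$1-X(\omega)^2\ge\mathbb E\sin^2\omega\tau\ge\frac1T\int_{1/2}^1\sin^2(\omega v)\,dv\ge\frac{c_1\min\{1,\omega^2\}}T$$

for an absolute constant $c_1>0$. Setting $R^2=c_1T/4$, we obtain $X^2+R^2Y^2\le1$. For large $N$ we also have $R\ge1$.

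For $\omega\in\mathbb R^n$, consider the complex polynomial

$$\Pi(\zeta)=\sum_s\psi(s)\prod_{i=1}^n\big(X(\omega_i)\cos\omega_i-\zeta s_iY(\omega_i)\sin\omega_i\big).$$

For $|\zeta|\le R$, every factor has modulus at most $1$ by the Cauchy–Schwarz inequality, so $|\Pi(\zeta)|\le1$. The coefficient of $\zeta^j$ pairs $\psi$ with a polynomial of degree at most $j$ in $s$, so it vanishes for $j<D$. The maximum principle applied to $\Pi(\zeta)/\zeta^D$ gives

$$|\widehat\Psi(\omega)|=|\Pi(1)|\le R^{-D}.\tag{10}$$

**Step 3: The rank bound.** Let $\Omega=[-\Lambda,\Lambda]^n$. The polynomial kernel $\widetilde G(x-y)$ on $\Omega\times\Omega$ has rank $r\le M(k+1)$ and Hilbert–Schmidt norm at most $1.14|\Omega|$. Write its singular value decomposition in $L^2(\Omega)$ as

$$\widetilde G(x-y)=\sum_{i=1}^r\varsigma_i\,e_i(x)e_i'(y),\qquad\sum_i\varsigma_i\le1.14\sqrt r\,|\Omega|.$$

Extend $e_i$ and $e_i'$ by zero. Since $|\Omega\cap(\Omega-t)|=|\Omega|J(t)$, Plancherel's theorem and (10) yield

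$$|\Omega|\int\widetilde GJ\,d\Psi=\sum_i\varsigma_i\iint e_i(y+t)\,e'_i(y)\,dy\,d\Psi(t)\le1.14\sqrt r\,|\Omega|\,R^{-D}.$$

Comparing with (9), we find $r\ge R^{2D}/130$, and thus

$$M\ge\frac{c\,\varepsilon}N\big(c\log(1/\varepsilon)\big)^D.$$

Recall that $D\ge c\sqrt N$. If $4\log N\le\log(1/\varepsilon)\le\sqrt N$ and $N$ is large, the right side is at least $(\log(1/\varepsilon))^{D/2}$. If $\log(1/\varepsilon)>\sqrt N$, the first observation with $\varepsilon'=e^{-\sqrt N}$ gives $M\ge N^{D/4}$. This proves (b). ∎

### B.3 Proof of Theorem 4

The upper bound follows from Theorem 2. If $\log(1/\varepsilon)\le N^5$, the lower bound follows from Theorem 3(b). Assume therefore that $\log(1/\varepsilon)>N^5$, and put $T=\frac1{10}\log(1/\varepsilon)\ge N^4$. We use a random rescaling of the coordinates, which plays the role of a random restriction in circuit complexity (Furst et al., 1984).

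**Step 1: A random box.** Let $n=N-1$, and let $\log\tau_1,\dots,\log\tau_n$ be independent and uniform on $[-T,0]$. For $s\in\{\pm1\}^n$, consider the point with

$$z_i=\frac{s_i\tau_i}{2\sqrt n}\quad(i\le n),\qquad z_N=3\sqrt\varepsilon.$$

It lies in $\mathbb B$, and $|z_i|\ge100\sqrt\varepsilon$ for $i\le n$. Let $g$ be a plain network of width $M$ within $1/10$ of $F_\varepsilon$. By (8), for every $\tau$ the function $s\mapsto g(z)$ is within $1/5$ of $\mathrm{NOR}$. By Fact 1, some neuron must have degree at least $D\ge c\sqrt n$ as a multilinear polynomial in $s$.

**Step 2: A fixed neuron rarely has high degree.** Write the neuron as $\sigma(\mathcal L(s))$ with $\mathcal L(s)=b+\sum_iw_i\tau_is_i$. Discard the indices with $w_i=0$. If none remain, the neuron is constant.

The variables $Z_i=\log|w_i\tau_i|$ are independent and uniform on intervals of length $T$. Put

$$I=\{i:\ Z_i\ge\max_jZ_j-\sqrt T\},\qquad\kappa=D-2,\qquad\eta=2ne^{-\sqrt T}\le\tfrac12.$$

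We consider two bad events.

The first is $|I|>\kappa$. It requires an index $j$ and $\kappa$ other indices $i$ with $Z_i\in[Z_j-\sqrt T,Z_j]$. Its probability is at most $n(n/\sqrt T)^\kappa\le nT^{-\kappa/4}$.

The second is that $|\mathcal L(s)|\le\eta e^{Z_j}$ for some $j$ and $s$. Fix $j$, $s$ and all $\tau_i$ with $i\neq j$. The inequality then confines $Z_j$ to an interval of length at most $\log\frac{1+\eta}{1-\eta}\le3\eta$. So this event has probability at most $3\eta n2^n/T$. Since $\kappa\le n\le T^{1/4}$, this is at most $T^{-\kappa/4}$ for large $N$.

Suppose that neither event occurs. Changing the signs outside $I$ changes $\mathcal L(s)$ by at most $\eta\max_je^{Z_j}<|\mathcal L(s)|$. Hence the sign of $\mathcal L(s)$ depends only on the coordinates in $I$. It follows that $\sigma(\mathcal L)=\mathcal L\cdot\mathbf 1\{\mathcal L>0\}$ has degree at most $\kappa+1<D$.

**Step 3: Conclusion.** By Step 1, in every outcome a bad event occurs for some neuron. A union bound gives $MNT^{-\kappa/4}\ge1$, and so

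$$M\ge T^{(D-3)/4}\ge\big(\log(1/\varepsilon)\big)^{c\sqrt N}.$$

Finally, consider $\varepsilon=0$. For any $\varepsilon'\in(0,1/2]$, feed the layer the vector $(\sqrt{\varepsilon'},z)/\sqrt2$, where $z$ ranges over the unit ball of $\mathbb R^{N-1}$. The denominator never vanishes. Depending on the placement, the network realizes $F_{\varepsilon'}$ or the target of Appendix A.2 with constant $\varepsilon'$. Both lower bounds tend to infinity as $\varepsilon'\to0$. ∎

## C Auxiliary Results

**Fact 1** (Nisan & Szegedy, 1994). *Let $\mathrm{NOR}:\{\pm1\}^n\to\{0,1\}$ equal $1$ only at $(-1,\dots,-1)$. The least degree $D$ of a polynomial within $1/3$ of $\mathrm{NOR}$ at every point satisfies $c\sqrt n\le D\le n$.*

By linear programming duality, there is then a function $\psi:\{\pm1\}^n\to\mathbb R$ that is orthogonal to all polynomials of degree less than $D$ and satisfies

$$\sum_s|\psi(s)|=1,\qquad\sum_s\psi(s)\,\mathrm{NOR}(s)>1/3.$$

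**Fact 2** (Razborov, 2003; Sherstov, 2011). *For large $n$, every real matrix that is entrywise within $1/5$ of the disjointness matrix $(\mathbf 1\{x^\top y=0\})_{x,y\in\{0,1\}^n}$ has rank at least $2^{c\sqrt n}$.*

**Fact 3** (Vershynin, 2018, Section 8.3). *For any probability measure on $\mathbb R^{N+1}$, the expected largest discrepancy over halfspaces between the measure and its empirical version on $m$ independent samples is $\mathcal O(\sqrt{N/m})$.*

The first lemma ends with the sampling argument of Barron (1992) and Yukich et al. (1995). Averaging over dilations beforehand removes their dependence on the size of the frequencies.

**Lemma 1.** *Let $H$ be real valued with $\|H\|_A\le V$, where $V\ge1$. Suppose that $|H(\lambda z,\lambda)-F(z)|\le\delta/2$ for all $z\in\mathbb B$ and $\lambda\in[1,2]$. Then $F$ is within $\delta$ on $\mathbb B$ of a plain network of width at most $CNV^2$.*

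*Proof.* Give $\lambda$ a fixed smooth density supported in $[1,2]$. Its characteristic function $\phi$ is a Schwartz function and is $2$-Lipschitz. If $\mu$ represents $H$, then $F(z)$ is within $\delta/2$ of

$$\mathbb EH(\lambda z,\lambda)=\mathrm{Re}\int\phi\big(\omega^\top(z,1)\big)\,d\mu(\omega).$$

Let $\eta=\delta/(8V)$, and define the ramp

$$r(t)=\frac{\sigma(t)-\sigma(t-\eta)}\eta=\int_0^1\mathbf 1\{t\ge\eta v\}\,dv.$$

Then $\int r(t-s)\phi'(s)\,ds=\int_0^1\phi(t-\eta v)\,dv$, which is within $2\eta$ of $\phi(t)$. Hence $F(z)$ is within $3\delta/4$ of $\int r(w^\top z+b)\,d\nu(w,b)$, where $\nu$ is a real signed measure of total variation at most $V\|\phi'\|_{L^1}$.

As a function of $(w,b)$, the integrand is an average of indicators of halfspaces. Apply Fact 3 to the normalized positive and negative parts of $\nu$, with $m\le CNV^2$ samples each. For some choice of the samples, the integral changes by at most $\delta/4$, uniformly in $z$. The result is a plain network of width $4m$. ∎

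The second lemma is standard; see, for example, Diakonikolas et al. (2010).

**Lemma 2.** *For $n\ge2$ and $0<\eta<1/2$, there is an odd polynomial $Q$ of degree $\mathcal O(\sqrt n\log(1/\eta))$ with $|Q|\le1$ on $[-1,1]$ and $Q\ge1-\eta$ on $[n^{-1/2},1]$. Moreover, if a polynomial of degree $k$ is bounded by $1$ on $[-1,1]$, then the absolute values of its coefficients sum to at most $5^k$.*

*Proof.* By Jackson's theorem, some polynomial $Q_0$ of degree $\mathcal O(\sqrt n)$ is within $1/4$ of $\frac12\max\{-1,\min\{1,\sqrt n\,t\}\}$ on $[-1,1]$. We may replace $Q_0$ by its odd part. Then $|Q_0|\le3/4$ on $[-1,1]$, and $Q_0\ge1/4$ on $[n^{-1/2},1]$.

For odd $\ell$, let $Q_1(x)$ be the expected majority of $\ell$ independent signs with mean $x$. This is an odd polynomial of degree at most $\ell$, bounded by $1$ on $[-1,1]$. By Hoeffding's inequality, $Q_1(x)\ge1-2e^{-\ell/32}$ for $x\in[1/4,1]$. Take $Q=Q_1\circ Q_0$ with $\ell=\mathcal O(\log(1/\eta))$.

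For the last claim, Bernstein's growth inequality bounds the polynomial by $(1+\sqrt2)^k$ on the unit circle. By Cauchy's estimate, the sum in question is at most $(k+1)(1+\sqrt2)^k\le5^k$. ∎

The last lemma rests on the classical observation that rotation-invariant polynomial projections preserve ridge functions (Logan & Shepp, 1975; Maiorov, 1999). We use a positive kernel in order to control the uniform norm.

**Lemma 3.** *Let $F$ be $L$-Lipschitz on $\mathbb B$. Let $g(z)=\sum_{j=1}^Mh_j(w_j^\top z)$, with locally bounded Borel $h_j$, satisfy $|g-F|\le\eta$ on $\mathbb B$. Then for every $k\ge1$ there are polynomials $p_j$ of degree at most $k$ such that*

$$\Big|\sum_{j=1}^Mp_j(w_j^\top z)-F(z)\Big|\le\eta+L\sqrt{2N/k}\qquad\text{on }\mathbb B.$$

*Proof.* We may assume that $\|w_j\|=1$. Lift all functions to the unit sphere of $\mathbb R^{N+1}$ by ignoring the last coordinate. Define $(\mathcal Sf)(\xi)=\mathbb Ef(\xi')$, where $\xi'$ has density proportional to $(1+\xi^\top\xi')^k$ on the sphere.

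The operator $\mathcal S$ does not increase the sup norm and commutes with orthogonal maps. Its range consists of polynomials of degree at most $k$. Hence the image of $h_j(w_j^\top z)$ is invariant under the orthogonal maps that fix $(w_j,0)$, so it depends only on $w_j^\top z$. On a great circle through $(w_j,0)$, it is an even trigonometric polynomial of degree at most $k$. It therefore equals $p_j(w_j^\top z)$ for a polynomial $p_j$ of degree at most $k$.

The variable $\|\xi-\xi'\|^2/4$ has the $\mathrm{Beta}(N/2,\,k+N/2)$ distribution, so $\mathbb E\|\xi-\xi'\|^2=2N/(k+N)$. Consequently,

$$|\mathcal Sg-F|\le|\mathcal S(g-F)|+|\mathcal SF-F|\le\eta+L\sqrt{2N/k}.\qquad∎$$
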